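# Predictive Monitoring against Pattern Languages with Worst-Case Optimal Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive trace monitoring asks whether commuting independent events can turn an observed execution into a member of a specification. Ang and Mathur showed that, for pattern languages, one pass suffices with memory independent of the execution's length. Their bound on this memory is factorial in the dimension $d$ of the pattern.

We determine the worst-case memory up to a constant factor. Consider alphabets whose dependence relation is a union of $r$ rectangles; one can always take $r$ to be the alphabet size. For $r\ge64$ and $d\ge2$, the number of bits that a monitor must carry between events is, in the worst case,
$$\Theta\big(rd\log(2+\min\{r,d/r\})\big).$$
The upper bound is deterministic, and the lower bound also holds for randomized monitors. Our algorithm extends to the strictly larger class of alphabetic pattern constraints, where a constraint of length $m$ costs $O(rm)$ time per event. It also gives an efficient vector clock algorithm for this class, which Ang and Mathur left open.

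## 1 Introduction

A test of a concurrent program observes one schedule, and an error may appear only in another. A predictive monitor therefore also examines reorderings of the observed execution. The standard choice of reorderings is Mazurkiewicz trace equivalence [16]. For arbitrary regular specifications this is expensive. The classical algorithm takes time $O(n^\alpha)$ on $n$ events over an alphabet of width $\alpha$ [5], and the exponent is optimal under the Strong Exponential Time Hypothesis [2].

Ang and Mathur [2] identified a tractable class: the *pattern languages* $\Sigma^*a_1\Sigma^*\cdots a_d\Sigma^*$ and their finite unions. Their main theorem gives a one-pass monitor with constant memory and constant time per event, once the alphabet and the specification are fixed. It leaves two questions.

The first concerns the constants. Their analysis allows $1!+2!+\cdots+d!$ stored tuples, each containing up to $d$ subsets of $\Sigma$. This amounts to $O(d!\,d\,|\Sigma|)$ bits, and to over four million tuples when $d=10$.

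The second concerns expressiveness. Consider the error "a file is closed and then written without being reopened":
$$\Sigma^*\cdot\mathsf{close}\cdot(\Sigma\setminus\{\mathsf{open}\})^*\cdot\mathsf{write}\cdot\Sigma^*.$$
Patterns cannot express it, since inserting letters never destroys a pattern. It is an *alphabetic pattern constraint* (APC) [6]. Ang and Mathur note that no efficient vector clock algorithm is known for APCs, and propose extending their algorithms to this class.

We answer both questions. Our bounds use the number $r$ of *channels* of the alphabet (Section 3.1). One can always take $r=|\Sigma|$. For $k$ threads and $v$ variables, one can take $r=k+2v$.

1. **A polynomial monitor for a larger class.** An APC of length $m$ can be monitored with $O(rm)$ time per event and $O(rm\log(1+\min\{\alpha,m\}))$ bits of memory (Theorem 5.2). For a pattern of dimension $d$, the monitor keeps just $d+1$ vectors.
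2. **The optimal memory for patterns.** A union of patterns of total dimension $d$ needs only $O(rd\log(2+\min\{\alpha,d/r\}))$ bits, with polynomial time per event (Theorem 5.2). Here $\alpha\le r$. For all $r\ge64$ and $d\ge2$, some pattern over some alphabet with $r$ channels needs $\Omega(rd\log(2+\min\{r,d/r\}))$ bits, even with randomization (Theorem 3.1). For two threads that only read and write $v$ variables, with $8\le v\le d$ and $d\ge18$, the worst case is $\Theta(vd)$ bits (Corollary 5.1).
3. **Vector clocks for APCs.** Given the usual timestamps for $k$ threads, $O(m^2)$ clocks and $O(m^2k)$ time per event suffice (Theorem 5.3).

Memory here means the bits carried from one event to the next. The algorithm rests on a lattice of partial matches, in which it suffices to remember one least element for each required letter. Our results are theoretical; we have not implemented the algorithms.

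Section 2 fixes notation and Section 3 proves the lower bounds. Section 4 introduces the lattice and Section 5 gives the algorithms, with their lemmas proved in the appendices. Sections 6 and 7 discuss related work and conclude.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. Logarithms are binary.

**Events and Executions.** A *concurrent alphabet* is a finite nonempty set $\Sigma$ with a reflexive, symmetric *dependence relation* $D$. Its *width* $\alpha$ is the largest number of pairwise independent labels. An *execution* is a finite sequence of events, each with a label $\mathrm{lab}(e)\in\Sigma$. Two events are dependent if their labels are.

In a *shared-memory alphabet*, a label consists of a thread and an operation. The operation is a read of a variable, a write of a variable, or a *local* operation such as a method call. Two labels are dependent if they have the same thread, or if they access the same variable and at least one is a write.

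**Traces.** The *trace order* $\preceq$ of an execution is the least partial order in which $e\preceq f$ whenever $e$ occurs before $f$ and they are dependent. For $L\subseteq\Sigma^*$, let $\mathrm{cl}(L)$ be the set of executions whose trace order has a linearization spelling a word of $L$.

**Monitors.** A *monitor* for $L$ reads an execution once and decides whether it belongs to $\mathrm{cl}(L)$. A randomized monitor may err with probability at most $1/3$ on each execution. The *memory* of a monitor is the number of bits it carries between events. The alphabet and the specification are read-only and are not counted. For deterministic monitors, the least possible memory is thus the logarithm, rounded up, of the size of the minimal automaton of $\mathrm{cl}(L)$.

**Pattern Languages.** The *pattern* $a_1\cdots a_d$ has *dimension* $d$ and denotes $\Sigma^*a_1\Sigma^*\cdots a_d\Sigma^*$. A *generalized pattern language* is a finite union of such languages, possibly together with $\{\varepsilon\}$.

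Given events $e_1,\dots,e_d$, an *inversion* is a pair $i<j$ with $e_j\preceq e_i$. We use the local admissibility criterion of Ang and Mathur.

**Lemma 2.1** ([2, Lemma 5.1]). *Some linearization contains $e_1,\dots,e_d$ in this order if and only if there is no inversion.*

Necessity is clear. For sufficiency, list the events $\preceq e_1$, then the remaining events $\preceq e_2$, and so on, and finally all other events. List each group in its original order.

## 3 Channels and the Memory of Predictive Monitors

### 3.1 Channels

**Definition 1.** A concurrent alphabet *has $r$ channels* if there are a set $\mathcal C$ of size $r$ and sets $\mathrm{out}(a),\mathrm{in}(a)\subseteq\mathcal C$, for $a\in\Sigma$, such that
$$(a,b)\in D\iff \mathrm{out}(a)\cap\mathrm{in}(b)\ne\varnothing .$$

Equivalently, $D$ is a union of $r$ possibly empty rectangles. Every alphabet has $|\Sigma|$ channels: take $\mathrm{out}(a)=\{a\}$ and $\mathrm{in}(b)=\{a:(a,b)\in D\}$.

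A shared-memory alphabet with $k$ threads and $v$ variables has $k+2v$ channels. Each thread has a channel, which lies in both sets of each of its labels. Each variable $x$ has channels $x_{\rm r}$ and $x_{\rm w}$. A read has output $x_{\rm r}$ and input $x_{\rm w}$. A write has output $x_{\rm w}$ and both inputs. Locks, if present, add one channel each.

We always have $\alpha\le r$. Indeed, by reflexivity each label $a$ has a channel in $\mathrm{out}(a)\cap\mathrm{in}(a)$, and two labels sharing such a channel are dependent.

### 3.2 Hardness of Monitoring Pattern Languages

Our lower bounds store a table in a prefix of the execution and query it with a suffix. The next lemma is the standard augmented indexing argument [4].

**Lemma 3.1.** *Let $E$ be a finite set and $w\ge2$ a power of two. Suppose there are executions $\sigma_M$, for $M:E\to[w]$, and $\tau_{\kappa,\theta}$, for $\kappa\in E$ and $2\le\theta\le w$, such that*
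$$\sigma_M\tau_{\kappa,\theta}\in\mathrm{cl}(L)\iff M(\kappa)<\theta .$$
*Then every randomized monitor for $L$ has memory $\Omega(|E|\log w)$.*

*Proof.* Choose $M$ uniformly. Concatenate the binary expansions of the numbers $M(\kappa)-1$, most significant bit first. This gives independent uniform bits $X_1,\dots,X_N$, where $N=|E|\log w$. Let $\xi$ be the monitor's state after $\sigma_M$.

Given the earlier bits, one threshold query determines $X_i$. Hence $\xi$ and $X_{<i}$ predict $X_i$ with error at most $1/3$. Fano's inequality gives $H(X_i\mid\xi,X_{<i})\le H(1/3)<1$. By the chain rule, $H(\xi)\ge(1-H(1/3))N$. ∎

**Theorem 3.1.** *For all $r\ge64$ and $d\ge2$, there are a shared-memory alphabet with $r$ channels and a pattern of dimension $d$ for which every randomized monitor has memory*
$$\Omega\big(rd\log(2+\min\{r,d/r\})\big).$$

*Proof.* Put $K=\lfloor r/4\rfloor$.

**Short Patterns.** Suppose $d<12r$, so that the claimed bound is $\Omega(rd)$. Let $n=\min\{d-1,K\}=\Omega(d)$. Take threads $P_1,\dots,P_n,Z$ with respective local labels $p_1,\dots,p_n,z$, and variables $v_1,\dots,v_K$. This uses $n+1+2K\le r$ channels. The pattern is $z^{d-n}p_1\cdots p_n$.

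Let $M:[n]\times[K]\to[2]$. In $\sigma_M$, each $P_c$ performs $p_c$ and then reads every $v_b$ with $M(c,b)=2$. In the query for $(c,b)$, each $P_{c'}$ with $c'\ne c$ performs $p_{c'}$ again. Then $Z$ writes $v_b$ and performs $z^{d-n}$.

If $M(c,b)=2$, the only $p_c$ is below every $z$ in the trace order, so the pattern cannot occur. Otherwise, the $z$'s, the only $p_c$ and the new events $p_{c'}$ have no inversion. Lemma 3.1 gives $\Omega(nK)=\Omega(rd)$.

**Reduction for Long Patterns.** Suppose $d\ge12r$. Let $w$ be the largest power of two not exceeding $\min\{\sqrt r/4,\ d/(6r)\}$. Let $n$ be the largest even integer not exceeding $d/(6w)$, and let $R=4K$. Then $w\ge2$, $n\ge R$ and $nw\ge d/12$.

The threads are $P_1,\dots,P_w$, $Q_1,\dots,Q_w$ and $Z$. The variables are $u_{c,\theta}$, for $c,\theta\in[w]$, and $v_1,\dots,v_K$. This uses $2w+1+2w^2+2K\le r$ channels.

For each *slot* $s\in[2n]$, thread $P_c$ has a local label $p_{s,c}$ and thread $Q_\theta$ has a local label $q_{s,\theta}$. Thread $Z$ has a local label $z$. The pattern is
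$$\prod_{s=1}^{2n}\big(z\,q_{s,1}\;z\,q_{s,2}\cdots z\,q_{s,w}\;p_{s,1}\cdots p_{s,w}\big)\cdot z^{\,d-6nw}.$$

Let $E$ consist of the triples $(b,i,c)$ with $b\in[K]$, even $i\in[n]$ and $c\in[w]$. Given $M:E\to[w]$, also set $M(b,s,c)=1$ for even $s>n$. The execution $\sigma_M$ consists of rounds $0,\dots,R$. In each round, the $P$-threads run before the $Q$-threads.

- In round $0$, each $P_c$ performs $p_{1,c}\cdots p_{2n,c}$.
- In round $t\in[R]$, each $P_c$ performs every $p_{s,c}$ with $s\equiv t\pmod 2$ once. The order matters only when $t=4b$. In that case, for $\theta=w,\dots,1$ in turn, it performs the labels with $M(b,s,c)=\theta$ and then writes $u_{c,\theta}$.
- In every round, each $Q_\theta$ performs $q_{1,\theta}\cdots q_{2n,\theta}$. In round $4b$, for $b\in[K]$, it next reads $v_b$ and finally reads $u_{1,\theta},\dots,u_{w,\theta}$.

Thus, within round $4b$,
$$p_{i,c}\text{ precedes the write to }u_{c,\theta}\iff M(b,i,c)\ge\theta.\tag{1}$$

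Fix a query $(b,i,c),\theta$, and put $\nu(s)=4b+s-i$. The query is one more round, numbered $R+1$.

- Thread $P_c$ performs the $p_{s,c}$ with $\nu(s)>R$, in increasing order of $s$.
- Every other $P$- or $Q$-thread performs all its local labels, in increasing order of $s$.
- Thread $Z$ performs exactly as many $z$'s as the pattern contains. Let $z^*$ be the event corresponding to the $z$ just before $q_{i,\theta}$ in the pattern. Immediately before $z^*$, thread $Z$ writes $v_b$.

**Correctness.** We show that some linearization contains the pattern if and only if $M(b,i,c)<\theta$.

($\Rightarrow$) Fix such a linearization and an occurrence of the pattern in it. Suppose that $M(b,i,c)\ge\theta$.

The slot $s^*=i+R-4b\le2n$ has $\nu(s^*)=R$, so $p_{s^*,c}$ is matched in a round at most $R$. None of the rounds $1,\dots,R$ contains both $p_{s,c}$ and $p_{s+1,c}$. By downward induction, $p_{s,c}$ is therefore matched in a round at most $\nu(s)$, for all $i\le s\le s^*$.

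In particular, $p_{i,c}$ is matched in a round at most $4b$. By (1), it is below the write to $u_{c,\theta}$ in round $4b$, and hence below that round's read of $u_{c,\theta}$. The event matched to $q_{i,\theta}$ comes still earlier in the linearization. It belongs to the same thread as this read, so it lies in a round at most $4b$. It is therefore below the read of $v_b$ by $Q_\theta$, and hence below $z^*$. But all $z$'s are matched, so the pattern requires $z^*$ to come first. This is a contradiction.

($\Leftarrow$) Suppose $M(b,i,c)<\theta$. Give each $p$- or $q$-label of slot $s$ the *nominal round* $\nu(s)+\delta$, where
$$\delta=\begin{cases}2&\text{for }p_{s,c'}\text{ with }c'\ne c,\\ 1&\text{for }q_{i,\theta'}\text{ with }\theta'\ge\theta,\\ 0&\text{otherwise.}\end{cases}$$
Choose its occurrence in that round. Use round $0$ if the nominal round is negative, and round $R+1$ if it exceeds $R$. These occurrences exist because $4b-i$ is even and by the definition of the query. Also choose all the $z$'s, in order.

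Within each thread, the chosen events appear in pattern order. By Lemma 2.1, it remains to exclude inversions between threads. Dependencies between threads are of three kinds:

- (a) from a write of a $u$-variable to a read in the same or a later round;
- (b) from a read of a $u$-variable to a write at least four rounds later;
- (c) from a read of $v_b$ in round $4b$ to the write by $Z$.

Let $e\preceq f$ be chosen events of different threads, and fix a chain of dependencies from $e$ to $f$. None of (a)–(c) starts in round $R+1$ or ends in round $0$. Hence $e$ is not in $Z$, and its nominal round is at most its actual round. If $f$ is not in $Z$, its nominal round is at least its actual round.

*Case 1: $f$ is in $Z$.* Then $f$ is $z^*$ or a later $z$, and $e$ is below the read of $v_b$ by some $Q_{\theta'}$. If $e$ is in $Q_{\theta'}$, its nominal round is at most $4b$. So its slot is less than $i$, or it is $q_{i,\theta'}$ with $\theta'<\theta$. If $e$ is in another thread, the chain enters $Q_{\theta'}$ in a round before $4b$, so the slot of $e$ is less than $i$. In all cases, $e$ precedes $f$ in the pattern.

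*Case 2: $f$ is not in $Z$.* Let $s$ and $s'$ be the slots of $e$ and $f$. We show that $s<s'$. If the chain uses (b), then $s'+\delta_f\ge s+\delta_e+4$, which suffices.

Otherwise the chain changes thread exactly once, by (a). A $Q$-thread performs its reads after its local labels in each round, so $f$ lies in a later round than $e$. Thus $s'+\delta_f\ge s+\delta_e+1$, with $\delta_f\le1$. If $s'\le s$, this forces $\delta_f=1$, $\delta_e=0$ and $s=s'=i$. Then $e$ is $p_{i,c}$ in round $4b$, and $f$ is $q_{i,\theta'}$ in round $4b+1$ for some $\theta'\ge\theta$. The chain must pass through the write to $u_{c,\theta'}$ in round $4b$. By (1), $M(b,i,c)\ge\theta'\ge\theta$, a contradiction.

**Memory.** Lemma 3.1 gives $\Omega(Knw\log w)=\Omega(rd\log w)$ bits. Since $w\ge\max\{2,\ \sqrt{\min\{r,d/r\}}/12\}$, the theorem follows. ∎

### 3.3 Hardness with Two Threads

The preceding construction uses $\Theta(d)$ local labels. The next theorem needs none, and in particular applies to a fixed alphabet.

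**Theorem 3.2.** *Let $\Sigma$ consist of the reads and writes of two threads to $v\ge8$ variables. For every $d\ge18$, there is a pattern of dimension $d$ for which every randomized monitor has memory $\Omega(d\min\{v,d\})$.*

*Proof.* Let $K=\min\{\lfloor v/4\rfloor-1,\lfloor d/18\rfloor\}$, $g=\lfloor d/(18K)\rfloor$ and $n=Kg$. Then $d/36\le n\le d/18$.

**Storing Bits in Subsequences.** Let $\pi$ be the concatenation of $3n$ *cells* $\mathsf a_x\mathsf b\mathsf c$, for $0\le x<3n$. The letter $\mathsf a_x$ is fresh if $g$ divides $x$, and all other $\mathsf a_x$ are one common letter. So $\pi$ uses at most $3K+3$ letters. Let the word $A$ list the distinct letters $\mathsf a_x$.

A *pointer* at position $p$ advances to $p+1$ on reading the $(p+1)$-st letter of $\pi$, and ignores other letters. By greedy matching, the factor $\pi[p+1..p']$ is a subsequence of a word exactly when that word moves the pointer from $p$ to at least $p'$.

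Call position $3x+o$ *offset $o$ of cell $x$*. From offset $0$ or $1$ of any cell but the last:

- the word $A\mathsf b\mathsf c$ moves the pointer to offset $0$ of the next cell;
- the word $S=\mathsf bA\mathsf c\mathsf bA\mathsf c$ moves it to the same offset of the next cell.

Given $M:[K]\times\{0,\dots,n-1\}\to[2]$, define
$$y_b=A\mathsf b\mathsf c\prod_{t=0}^{g-1}(W_{b,t}\,S).$$
Here $W_{b,t}$ lists the letters $\mathsf a_x$ such that $g$ divides $x$ and $x=i+(b-1)(g+1)+1+t$ for some $i$ with $M(b,i)=1$.

Run $y_1y_2\cdots$ from position $3i$. When $W_{b,t}$ is read, the pointer is in cell $i+(b-1)(g+1)+1+t$. For each $b$, exactly one $t$ makes this cell number divisible by $g$. At that moment the pointer advances from offset $0$ to offset $1$ exactly when $M(b,i)=1$. The other words $W_{b,t}$ do not move it.

After $y_b$, the pointer is thus in cell $i+b(g+1)<3n$, and its offset is $1$ exactly when $M(b,i)=1$.

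Write $\tilde y$ for the reversal of $y$, and let $\tilde\pi=p_1\cdots p_N$, where $N=9n$. We have shown that for each $(b,i)$ there are indices $k\le l$, independent of $M$, such that
$$p_k\cdots p_l\text{ is a subsequence of }\tilde y_b\cdots\tilde y_1\iff M(b,i)=1.\tag{2}$$

**Reduction.** Realize the letters of $\pi$ and new letters $\#_1,\dots,\#_K$ as writes by thread 1 to distinct variables. Let $?_b$ be the read by thread 2 of the variable of $\#_b$. Let $z$ be a write by thread 2 to one more variable. This uses at most $4K+4\le v$ variables.

The pattern is $zp_1\,zp_2\cdots zp_N\,z^{d-2N}$, and
$$\sigma_M=\tilde\pi\;\#_K\tilde y_K\cdots\#_1\tilde y_1,\qquad \tau_{(b,i),2}=p_{l+1}\cdots p_N\;z^{k-1}\;?_b\;z^{d-N-k+1}.$$

**Correctness.** An occurrence of the pattern uses every $z$, so it matches $p_k\cdots p_N$ after $\#_b$. The query supplies at most $N-l$ of these letters. Hence $p_k\cdots p_l$ is a subsequence of $\tilde y_b\cdots\tilde y_1$.

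Conversely, given such a subsequence, match $p_1\cdots p_{k-1}$ in $\tilde\pi$, and match the remaining letters in the query. The only dependency between threads runs from $\#_b$ to $?_b$. It puts $p_1,\dots,p_{k-1}$ below the $k$-th and later $z$'s, which creates no inversion.

By (2) and Lemma 3.1, the memory is $\Omega(Kn)=\Omega(d\min\{v,d\})$. ∎

## 4 Alphabetic Pattern Constraints

**Definition 2** ([6]). A *product* of length $m\ge1$ is a language $L_1\cdots L_m$ in which each factor $L_\ell$ is a single letter $a_\ell$ or a star $B_\ell^*$ with $B_\ell\subseteq\Sigma$. An *APC* is a finite union of products. Its length is the sum of their lengths.

A pattern of dimension $d$ is a product of length $2d+1$, and $\{\varepsilon\}=\varnothing^*$. So every generalized pattern language is an APC.

Fix a product $L$, and call the elements of $[m]$ *levels*. Let $J$ be the set of levels whose factors are letters, and let $J_0=J\cup\{0\}$. For $j\in J$, put $B_j=\{a_j\}$. Define $\ell^+=\ell+1$ if $\ell\in J$, and $\ell^+=\ell$ otherwise. The map $\ell\mapsto\ell^+$ is nondecreasing.

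The next definition describes partial matches of $L$.

**Definition 3.** A *placement* of an execution $\rho$ is a map $\lambda$ from its events to $[m]$ such that:

- **(P1)** $\mathrm{lab}(e)\in B_{\lambda(e)}$ for every event $e$.
- **(P2)** If $e$ occurs before $f$ and they are dependent, then $\lambda(e)^+\le\lambda(f)$.
- **(P3)** If $j\in J$, $j<\lambda(f)$ and $(a_j,\mathrm{lab}(f))\in D$, then some event has level $j$.

A placement *fills* $j\in J$ if some event has level $j$. By (P1) and (P2) this event is unique, and we call it the *filler* of $j$. By convention, every placement fills $0$.

Condition (P3) allows an event to pass an unfilled level only if a future filler could still commute with that event.

### 4.1 Properties of Placements

**Lemma 4.1.** *An execution belongs to $\mathrm{cl}(L)$ if and only if it has a placement that fills every $j\in J$.*

For a label $c$, a placement $\lambda$ and a level $\ell$, define
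$$h_c(\lambda)=\max\big(\{1\}\cup\{\lambda(e)^+:(\mathrm{lab}(e),c)\in D\}\big),$$
$$N_c(\ell)=\{0\}\cup\{j\in J: j<\ell,\ (a_j,c)\in D\}.$$

**Lemma 4.2 (Extension).** *Let $f$ have label $c$. The placements of $\rho f$ are exactly the maps $\lambda[f\mapsto\ell]$ such that $\lambda$ is a placement of $\rho$, $c\in B_\ell$, $h_c(\lambda)\le\ell$, and $\lambda$ fills every element of $N_c(\ell)$.*

Order placements pointwise, and write $\vee$ and $\wedge$ for pointwise maximum and minimum.

**Lemma 4.3 (Closure).** *If $\lambda$ and $\mu$ are placements of $\rho$, then so are $\lambda\vee\mu$ and $\lambda\wedge\mu$. The first fills $j$ exactly when at least one of $\lambda,\mu$ does. The second fills $j$ exactly when both do.*

## 5 Predictive Monitoring against Alphabetic Pattern Constraints

### 5.1 Overview of the Algorithm

Let $j\in J_0$. If some placement of $\rho$ fills $j$, then closure under $\wedge$ gives a least such placement, which we call $\lambda_j$. Closure under $\vee$ and Lemma 4.1 give
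$$\rho\in\mathrm{cl}(L)\iff\lambda_j\text{ exists for every }j\in J_0.\tag{3}$$

More generally, the least placement filling a set of levels is the join of the corresponding $\lambda_j$. A monitor therefore need not track the subsets of levels that can be filled, or the orders in which their fillers arrived. This removes the factorial.

**Example 5.1.** Let $L=\Sigma^*a\Sigma^*b\Sigma^*$, so that $J=\{2,4\}$, and let $\rho=ba$. If $a$ and $b$ are independent, then $\lambda_2=(1,2)$ and $\lambda_4=(4,1)$. Their join $(4,2)$ describes the reordering $ab$. If they are dependent, then (P2) and (P3) keep $b$ at level $1$, so $\lambda_4$ does not exist.

### 5.2 Updating Least Placements

Suppose an event $f$ with label $c$ arrives after $\rho$. Put
$$\mu_\ell=\bigvee_{i\in N_c(\ell)}\lambda_i,$$
provided all these placements exist. Call the level $\ell$ *open* if $c\in B_\ell$, $\mu_\ell$ exists and $h_c(\mu_\ell)\le\ell$.

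**Lemma 5.1.** *For $j\in J_0$, let*
$$(\kappa,t)=\begin{cases}(\lambda_0,\ j)&\text{if }j\in J\text{ and }a_j=c,\\(\lambda_j,\ h_c(\lambda_j))&\text{otherwise.}\end{cases}$$
*Some placement of $\rho f$ fills $j$ if and only if $\kappa$ exists and some open level is at least $t$. If $\ell$ is the least such level, then the least such placement is $(\kappa\vee\mu_\ell)[f\mapsto\ell]$.*

This update needs little information about a placement. Define the *row* of $\lambda$ to be the vector $T$, indexed by channels, with
$$T(x)=\max\big(\{1\}\cup\{\lambda(e)^+:x\in\mathrm{out}(\mathrm{lab}(e))\}\big).$$
The following facts are immediate from the definitions.

- **(R1)** $h_c(\lambda)=\max_{x\in\mathrm{in}(c)}T(x)$. We also write $h_c(T)$ for this maximum.
- **(R2)** The row of a join is the pointwise maximum of the rows.
- **(R3)** Extending by $f\mapsto\ell$ replaces $T(x)$ with $\max\{T(x),\ell^+\}$ for $x\in\mathrm{out}(c)$, and changes nothing else.

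### 5.3 Algorithm for Predictive Monitoring

Algorithm 1 maintains the row $T_j$ of each $\lambda_j$. It represents a missing placement by the row $\top$, all of whose entries are $m+2$.

**Algorithm 1: Monitoring a product**

```
T[0] ← (1,…,1);   T[j] ← ⊤ for j ∈ J
for each event, with label c:
    U[1] ← T[0]
    for ℓ = 1,…,m−1:
        if ℓ ∈ J and (a_ℓ,c) ∈ D:  U[ℓ+1] ← U[ℓ] ∨ T[ℓ]
        else:                      U[ℓ+1] ← U[ℓ]
    Open ← { ℓ ∈ [m] : c ∈ B_ℓ and h_c(U[ℓ]) ≤ ℓ }
    for j ∈ J_0:
        if j ∈ J and a_j = c:  (V,t) ← (U[1], j)
        else:                  (V,t) ← (T[j], h_c(T[j]))
        if Open has no element ≥ t:
            T[j] ← ⊤
        else:
            ℓ ← least element of Open that is ≥ t
            T[j] ← V ∨ U[ℓ]
            for x ∈ out(c):  T[j](x) ← max(T[j](x), ℓ⁺)
return YES iff no T[j] is ⊤
```

**Theorem 5.1 (Correctness).** *Algorithm 1 answers YES exactly on the executions in $\mathrm{cl}(L)$.*

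*Proof.* We show by induction on the prefix read that $T_j$ is the row of $\lambda_j$, or $\top$ if $\lambda_j$ does not exist. This holds for the empty prefix.

When an event arrives, (R2) shows that $U_\ell$ is the row of $\mu_\ell$, or $\top$ if $\mu_\ell$ does not exist. Since $h_c(\top)>m$, (R1) shows that `Open` is the set of open levels. The loop over $j$ then performs the update of Lemma 5.1, by (R1)–(R3). The final test is (3). ∎

Stored directly, the table takes $O(rm\log(m+1))$ bits. Two structural properties give shorter encodings. First, the rows increase along chains of dependent letters of the product.

**Lemma 5.2.** *Every table reached between events can be encoded in $O(rm\log(1+\min\{\alpha,m\}))$ bits. Encoding and decoding take time $O(rm)$.*

Second, for patterns, the positions of the entries can be recovered from their multiplicities.

**Lemma 5.3.** *Let $L$ be a pattern of dimension $d\ge1$, and consider a table reached between events. After its $\top$ rows are removed, it is determined by the multiset of entries in each row and in each column. The table can be encoded in $O(rd\log(2+d/r))$ bits, with encoding and decoding time polynomial in $r$ and $d$.*

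We measure time on a word RAM. We assume that $\mathrm{in}(c)$ and $\mathrm{out}(c)$ are given as sorted lists, and that testing $c\in B_\ell$ takes constant time.

**Theorem 5.2 (Complexity).** *Consider an alphabet with $r$ channels and width $\alpha$.*

1. *Every APC of length $m\ge1$ has a deterministic monitor with memory $O(rm\log(1+\min\{\alpha,m\}))$. It processes an event in $O(rm)$ time and $O(rm)$ words of working space.*
2. *Every generalized pattern language of total dimension $d\ge1$ has a deterministic monitor with memory $O(rd\log(2+\min\{\alpha,d/r\}))$. It processes an event in time polynomial in $r$ and $d$.*

*Proof.* Algorithm 1 performs $O(m)$ row operations and dependence tests per event, each in time $O(r)$. One backward scan finds the least open level at or above every threshold.

For a union, run one copy per product. For part 1, store each table between events using Lemma 5.2. For part 2, use the shorter of the two encodings for each pattern. One additional bit handles $\{\varepsilon\}$, and a pattern of dimension $0$ needs no memory. Summing over the union gives the bounds. ∎

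Combining Theorem 5.2 with Section 3, and using $\alpha\le r$, gives the optimal bounds.

**Corollary 5.1.** *The following hold for both deterministic and randomized monitors.*

1. *For $r\ge64$ and $d\ge2$, the worst-case memory over alphabets with $r$ channels and patterns of dimension $d$ is $\Theta(rd\log(2+\min\{r,d/r\}))$.*
2. *For the reads and writes of two threads to $v$ variables, where $8\le v\le d$ and $d\ge18$, the worst-case memory over patterns of dimension $d$ is $\Theta(vd)$.*

*The same bounds hold for generalized pattern languages of total dimension $d$.*

### 5.4 Vector Clock Algorithm

Programs may have few threads but many variables, which makes rows long. Suppose that every label belongs to one of $k$ threads, and that labels of the same thread are dependent. The *timestamp* of an event $f$ records, for each thread $t$, the number $\mathrm{VC}_f(t)$ of events of $t$ that are $\preceq f$ [15]. Timestamps can be computed in one pass [2, Section 5.5].

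**Theorem 5.3.** *Given these timestamps, an APC of length $m\ge1$ can be monitored with $O(m^2)$ clocks of $k$ counters each, and $O(m^2k)$ counter operations per event. Each counter is $\infty$ or at most the number of events read.*

*Proof.* We replace the row of a placement $\lambda$ with clocks $W_1,\dots,W_{m+1}$. The counter $W_\ell(t)$ is the position within thread $t$ of its first event $e$ with $\lambda(e)^+\ge\ell$. It is $\infty$ if there is no such event. A flag represents $\top$.

Let the new event $f$ have label $c$ and thread $t_f$. Every earlier event below $f$ is below or equal to an earlier event that is dependent with $f$. By (P2), $h_c(\lambda)$ is therefore the maximum of $1$ and of $\lambda(e)^+$ over all earlier $e\preceq f$. Hence
$$h_c(\lambda)=\max\big(\{1\}\cup\{\ell: W_\ell(t)\le\mathrm{VC}_f(t)\text{ for some }t\}\big).$$

Joining placements takes the pointwise minimum of their clocks. Extending by $f\mapsto\ell$ replaces $W_{\ell'}(t_f)$ with $\min\{W_{\ell'}(t_f),\mathrm{VC}_f(t_f)\}$ for all $\ell'\le\ell^+$.

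These three operations take the place of (R1)–(R3), so the proof of Theorem 5.1 applies. Each costs $O(mk)$, and the algorithm performs $O(m)$ of them per event. Unions are handled as before. ∎

## 6 Related Work

The closest work is that of Ang and Mathur [2], whose problem and main theorem are our starting point. They prove that admissible tuples with the same label sequence are closed under a join, and keep one extremal tuple per sequence. Lemma 4.3 develops this idea. It compares partial matches that fill different levels, which is why one placement per level suffices.

Describing a distributive lattice by least generating elements goes back to Birkhoff. Garg and Mittal [12] use this description to slice distributed computations, where the lattice consists of consistent cuts. Our lattice consists of assignments of events to levels, and we retain only bounded summaries of $|J|+1$ of its elements.

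Ochmański [17] characterized the regular trace-closed languages. Bouajjani, Muscholl and Touili [6] proved that APCs are closed under semi-commutations. Cécé, Héam and Mainier [7] gave an automaton construction for a larger class. These results already imply that each fixed APC has some finite-state monitor; our contribution concerns its cost. Hoffmann [14] studies the state complexity of APCs under total commutation. Amarilli and Paperman [1] show that, for a fixed APC, finding a matching linearization of any labelled partial order is in NL. Their algorithm is not a streaming one.

Later work on predictive monitoring changes the set of reorderings, through strong trace prefixes [3], coarser equivalences [9] or sliced reorderings [10]. The last of these gives constant-space monitors for every regular specification, at a fixed number of slices. We keep the full trace equivalence class and optimize the dependence on the specification.

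The uniqueness argument in Lemma 5.3 is the additivity argument of discrete tomography [11]. Our encodings also use Dilworth's theorem [8] and Golomb codes [13].

## 7 Conclusions

The factorial cost of predictive monitoring against patterns can be removed. A table with $d+1$ rows suffices, and a suitable encoding makes its size optimal in the worst case. The same algorithm handles APCs and has a vector clock version.

Two questions remain. For general APCs, our upper and lower bounds can differ by a logarithmic factor. For patterns, decoding as in Lemma 5.3 uses maximum flows, and we do not know whether optimal memory and $O(rd)$ time per event can always be achieved together.

## A Proofs from Section 4

*Proof of Lemma 4.1.* Given a linearization in $L$, factor it according to $L_1\cdots L_m$, and assign each event the index of its factor. This map satisfies (P1) and (P2). It fills all of $J$, so it also satisfies (P3).

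Conversely, take a placement that fills $J$. Sort the events by level, breaking ties by their original order. By (P2), this is a linearization. Each level of $J$ contains exactly one event, so by (P1) the linearization spells a word of $L$. ∎

*Proof of Lemma 4.2.* Suppose (P3) requires a filler of $j$ on account of an event $e$. That filler is dependent with $e$ and has a smaller level, so by (P2) it occurs before $e$. Hence the restriction of a placement to a prefix is a placement. The remaining three conditions of the lemma are (P1), (P2) and (P3) for the new event $f$. ∎

*Proof of Lemma 4.3.* We first observe that
$$\lambda\text{ fills }j\in J\iff\text{there is a last }a_j\text{-event, and its level is at least }j.\tag{4}$$
The forward direction follows from (P1) and (P2). The converse follows from (P3), since $D$ is reflexive. So, whenever $\lambda\vee\mu$ and $\lambda\wedge\mu$ are placements, they fill the levels claimed.

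We prove closure by induction on the execution, the empty case being trivial. Let $\lambda[f\mapsto\ell]$ and $\mu[f\mapsto k]$ be placements of $\rho f$, where $k\le\ell$ and $f$ has label $c$. By Lemma 4.2 and induction, $\lambda\vee\mu$ and $\lambda\wedge\mu$ are placements of $\rho$.

The join fills $N_c(\ell)$ because $\lambda$ does. Also $h_c(\lambda\vee\mu)=\max\{h_c(\lambda),h_c(\mu)\}\le\ell$. So $(\lambda\vee\mu)[f\mapsto\ell]$ is a placement by Lemma 4.2.

The meet fills $N_c(k)$ because $N_c(k)\subseteq N_c(\ell)$, so that both $\lambda$ and $\mu$ fill it. Also $h_c(\lambda\wedge\mu)\le h_c(\mu)\le k$. So $(\lambda\wedge\mu)[f\mapsto k]$ is a placement. ∎

## B Proofs from Section 5

*Proof of Lemma 5.1.* Suppose that $\kappa$ exists, and let $\ell$ be the least open level with $\ell\ge t$. Then $h_c(\kappa)\le\ell$. In the first case of the lemma this holds because $\kappa=\lambda_0\le\mu_\ell$, and in the second by the choice of $t$.

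Thus $h_c(\kappa\vee\mu_\ell)\le\ell$, and $\kappa\vee\mu_\ell$ fills $N_c(\ell)$. By Lemma 4.2, $(\kappa\vee\mu_\ell)[f\mapsto\ell]$ is a placement. It fills $j$, by (4) in the first case and because $\kappa$ does in the second.

Conversely, let $\lambda[f\mapsto k]$ be any placement of $\rho f$ that fills $j$. By Lemma 4.2, $c\in B_k$ and $\lambda$ fills $N_c(k)$. So $\mu_k$ exists and $\mu_k\le\lambda$. Then $h_c(\mu_k)\le h_c(\lambda)\le k$, so $k$ is open.

In the first case, $\lambda\ge\lambda_0$, and $k\ge j$ by (4). In the second case, $\lambda$ itself fills $j$, so $\lambda\ge\lambda_j$ and $k\ge h_c(\lambda_j)$. In both cases $\kappa$ exists, $\kappa\le\lambda$ and $t\le k$.

The level $\ell$ therefore exists and satisfies $\ell\le k$. It follows that $\mu_\ell\le\mu_k\le\lambda$. Hence $(\kappa\vee\mu_\ell)[f\mapsto\ell]\le\lambda[f\mapsto k]$. ∎

**Coding Sorted Sequences.** A nondecreasing sequence of at most $n$ integers from $[N]$ can be stored in $O(n\log(2+N/n))$ bits. Let $q=\lceil N/n\rceil$. For each successive difference, starting from $0$, write its quotient by $q$ in unary and its remainder in binary. The quotients sum to at most $n$, which gives the bound. Encoding and decoding take time $O(n)$.

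*Proof of Lemma 5.2.* Partially order $J$ by the closure of the pairs $i<j$ with $(a_i,a_j)\in D$. For such a pair, any placement filling $j$ also fills $i$, by (P3). Hence $T_i\le T_j$, including when one of these rows is $\top$.

An antichain of this order has pairwise independent labels, so it has size at most $\alpha$. Dilworth's theorem partitions a finite partial order into as many chains as the size of its largest antichain. Treating $\{0\}$ as one more chain, we partition $J_0$ into $w\le1+\min\{\alpha,m\}$ chains. This partition is fixed in advance.

List a column of the table chain by chain, adding $(s-1)(m+2)$ to the entries of the $s$-th chain. The result is a nondecreasing sequence of at most $m+1$ integers from $[w(m+2)]$. It takes $O(m\log(1+\min\{\alpha,m\}))$ bits and $O(m)$ time. There are $r$ columns. ∎

*Proof of Lemma 5.3.* For a pattern, $J=\{2,4,\dots,2d\}$, and $B_\ell=\Sigma$ at every odd level.

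**Least Placements Are Determined by Their Fillers.** Let $\lambda=\lambda_j$ exist. For each event $e$, put
$$\varphi(e)=1+\max\big(\{0\}\cup\{\lambda(g):g\text{ is a filler and }g\preceq e\}\big).$$
Let $\mu$ agree with $\lambda$ on fillers and with $\varphi$ on all other events. By (P2), $\mu\le\lambda$, and $\mu(e)^+=\varphi(e)$ for every $e$.

The map $\mu$ satisfies (P1), since $\varphi$ takes odd values. It satisfies (P3), since it fills the same levels as $\lambda$ and $\mu\le\lambda$. For (P2), let $e$ occur before a dependent event $f$. If $f$ is a filler, then $\mu(e)^+\le\lambda(e)^+\le\lambda(f)=\mu(f)$. Otherwise, $\mu(e)^+=\varphi(e)\le\varphi(f)=\mu(f)$.

So $\mu$ is a placement filling $j$, and minimality gives $\mu=\lambda$. In particular, $\lambda(e)^+=\varphi(e)$ for all $e$.

**Nested Rows.** Discard the $\top$ rows. For $i\in J$, let $F_i$ be the set of cells $(j,x)$ such that $\lambda_j$ fills $i$ and its filler of $i$ is $\preceq$ some event with output channel $x$. The previous step gives
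$$T_j(x)=1+\max\big(\{0\}\cup\{i\in J:(j,x)\in F_i\}\big).\tag{5}$$

For fixed $i$, all these fillers have label $a_i$, so they are totally ordered by $\preceq$. The rows of $F_i$ are therefore nested sets of channels. Number the channels by $\gamma_x\in[r]$ so that each row of $F_i$ is an initial segment. Let $\beta_j$ be the size of row $j$ of $F_i$, plus $1/2$. The weight $\beta_j-\gamma_x$ is then positive on $F_i$ and negative outside it.

**Decoding.** Process $i\in J$ in decreasing order. Suppose the cells with entries greater than $i+1$ are known, and let $Y$ be the set of remaining cells. By (5), the cells with entry $i+1$ form the set $G=Y\cap F_i$. This is the unique subset of $Y$ of maximum total weight.

The total weight of a set of cells depends only on how many cells it has in each row and each column. Hence $G$ is the only subset of $Y$ with its row and column counts. The multisets supply these counts, so an integral maximum flow finds $G$ in polynomial time, without knowledge of the weights. The cells left at the end have entry $1$.

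**Size.** One bit per row records whether it is $\top$. Each other row, once sorted, is a sequence of $r$ integers from $[2d+1]$, and takes $O(r\log(2+d/r))$ bits. Each sorted column is a sequence of at most $d+1$ such integers, and takes $O(d)$ bits. With $d+1$ rows and $r$ columns, the total is $O(rd\log(2+d/r))$. ∎
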